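\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{Doubts Do Not Resolve Dilemmas in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasten et al.\ proved that a Transformer with compact positional encoding cannot learn all periodic sequences if it has to prefer the correct token by a constant margin. They suggested that such \emph{dilemmas} could be avoided by accepting \emph{doubts}, that is, margins that tend to zero. We prove that, for smooth networks with standard positional encodings, the dilemma persists at every polynomial margin. No such network learns all periodic sequences with margin $n^{-C}$ at length $n$, even if $C$ may depend on the sequence. This holds for all depths, widths and weights, for any mixture of softmax attention, sliding windows and contracting gated recurrences, and with any bounded chain of thought. The threshold is exact for the class of smooth models: every margin that decays faster than all powers of $n$ is attainable. The cause is a representational collapse in \emph{relative} error. Near any periodic sequence there are two others that call for different predictions, yet on which the outputs of the network have almost the same leading term, however small that term is.
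\end{abstract}

\section{Introduction}

Continuing a repeating pattern is among the simplest tasks of inductive inference. Pasten, Urrutia, Jimenez, Calderon, Rojas and Kozachinskiy~\cite{pasten} showed that no single Transformer with compact positional encoding solves it for all patterns, however many repetitions it sees. Their theorem assumes that the correct token wins by a margin bounded away from zero. They therefore state their conclusion as an alternative. A model faces \emph{dilemmas}, meaning that it must give up some simple sequences, or it has \emph{doubts}, meaning that its margin vanishes.

The second option could well be a real way out. Greedy decoding ignores the size of the margin, and a margin of $n^{-C}$ can be read from $O(\log n)$ bits of the output. There is also a precedent: Hahn's limitation for PARITY~\cite{hahn} was overcome by Chiang and Cholak~\cite{chiang} with a vanishing margin. In this paper we determine how much doubt is needed to learn all periodic sequences.

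\subsection{Our contribution}

We study \emph{smooth models}. These are fixed networks whose position-wise maps are infinitely differentiable, as GELU, SwiGLU and layer normalization with a positive $\varepsilon$ are. They may use rotary or sinusoidal encodings with the standard frequencies, or no encoding. They may combine global softmax attention with sliding windows, linear biases and contracting gated recurrences.

Consider first the sequences that witness the dilemma in~\cite{pasten}:
\begin{equation}\label{eq_witness}
0^\infty\qquad\text{and}\qquad(0^{k-1}1)^\infty,\quad k=1,2,3,\ldots
\end{equation}
Doubts do resolve this dilemma. Two layers of uniform attention learn all these sequences with margin $n^{-3}$ (Proposition~\ref{prop_tight}). The construction cancels the large terms of the output exactly and lets a small correction decide. A deeper network can cancel more terms, and an estimate of the absolute difference between two outputs says nothing about the sign of what is left.

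\paragraph{Relative collapse.} Our main result, Theorem~\ref{thm_collapse}, controls what is left after any cancellation. Fix finitely many real quantities computed by a smooth model. We find two periodic sequences, and a set of times of positive density at which their next symbols differ, with the following property. At these times, each of the quantities either has \emph{ratio} close to $1$ on the two sequences, or is smaller than every power of $1/n$ on both. Such pairs exist arbitrarily close to every periodic sequence.

\paragraph{Continuity to all orders.} The pairs come from a higher-order version of the continuity theorem of~\cite{pasten}. Write a binary word $y$ into a text, at positions whose spacing is an almost-period of the rotary encoding. Up to an error of any prescribed order, the output then depends on $y$ only through the numbers of occurrences of short subsequences in $y$ (Theorem~\ref{thm_cont}). These numbers cannot determine the first letter of $y$. We place that letter exactly where the model has to predict it.

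\paragraph{Implications.} Every smooth model does one of two things. Either it prefers the wrong bit at a positive fraction of the positions of some periodic sequence, or on \emph{every} periodic sequence it gives the two bits the same probability up to $n^{-C}$, for all $C$ and all large $n$. An instruction before the sequence does not help. Neither does a question after it, or a bounded chain of thought. Together with a matching construction, this gives an exact answer to our question:
\begin{center}
\emph{Some smooth model learns all periodic binary sequences with margin $\gamma(n)$\\ if and only if $\gamma(n)=O(n^{-C})$ for every $C$.}
\end{center}

\subsection{Related work}

The closest work is~\cite{pasten}, from which we take the task and the notion of eventual learning. Their theorem allows all continuous maps and all compact encodings, and needs a constant margin. In that generality the margin assumption cannot be weakened (Proposition~\ref{prop_tight}), so our proof has to use the encodings that occur in practice. Earlier continuity and collapse results~\cite{hahn,barbero} also concern absolute error. Blumer et al.~\cite{blumer} describe the leading order of long sampled generations of deep rotary Transformers. We need all orders, on periodic inputs.

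Other limitations come from low precision. Jerad et al.~\cite{jerad} and Li et al.~\cite{li} study the languages recognized by rotary Transformers of fixed precision, and Guo et al.~\cite{guo} derive failures on repeated tokens from rounding. Li et al.\ already use the transcendence of $\pi$ and its finite irrationality measure to control rotary phases. They also show that logarithmic precision removes their obstruction when the weights may depend on the length. We fix the weights and allow every polynomial margin.

Communication bounds, such as that of Huang et al.~\cite{huang}, exclude tasks that need more than logarithmic memory. Our task does not need that much, since the least period of the last $\lfloor\log_2 n\rfloor$ symbols eventually gives the right prediction. It is also known that some computable function is beyond all Transformers with real weights and arbitrary positional encodings~\cite{computable}. Periodic prediction is not such a function, because a suitable encoding solves it.

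Several of our tools are classical. Subword counts and their product formula are treated in~\cite[Chapter~6]{lothaire}. That complementary Thue--Morse words have equal short subword counts is due to Ochsenschl\"ager; see~\cite{rigo}. Theorem~\ref{thm_cont} is a discrete relative of the Chen--Fliess expansion~\cite{fliess}, and expansions of this kind have been applied to recurrent networks~\cite{fermanian}. We treat small divisors by the standard Fourier method.

\subsection{Organization}

Section~\ref{sec_prelim} defines the model. Section~\ref{sec_cont} states continuity to all orders. Section~\ref{sec_collapse} states the main theorem, its consequences and the matching constructions. The paper is theoretical, and complete proofs are given in Appendix~\ref{app}.

\section{Preliminaries}\label{sec_prelim}

The alphabet $\Sigma$ is finite and contains $0$ and $1$. A \emph{periodic sequence} is an infinite binary sequence $\alpha$ with $\alpha_{n+p}=\alpha_n$ for all $n\ge1$. The period $p$ need not be the least one. We write $\alpha_{\le n}=\alpha_1\ldots\alpha_n$. For periodic $\alpha,\beta$, let $d_H(\alpha,\beta)$ be the density of the positions where they differ. A \emph{ball} is the set of all periodic sequences at distance less than some positive radius from a given periodic sequence. A function of $n$ is \emph{negligible} if it is $O(n^{-C})$ for every $C$. \emph{Smooth} means $C^\infty$.

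\paragraph{Frequencies} Let $\TT^m=\R^m/\Z^m$, and let $\|z\|_\TT$ be the $\ell_\infty$-distance from $z$ to the nearest integer point. Throughout, we fix a \emph{Diophantine} vector $\omega\in\R^m$. This means that, for some $c,\kappa>0$,
\begin{equation}\label{eq_dio}
\|k\cdot\omega\|_\TT\ge c|k|^{-\kappa}\qquad\text{for all }k\in\Z^m\setminus\{0\}.
\end{equation}
Almost every vector is Diophantine. The standard rotary angles $10000^{-2j/d}$~\cite{su}, and all their rational roundings, are covered by the next lemma.

\begin{lemma}\label{lem_alg}
For any real algebraic angles $\theta_1,\ldots,\theta_d$ there is a Diophantine vector $\omega$ such that every $\theta_j/2\pi$ is an integer combination of the coordinates of $\omega$.
\end{lemma}

\paragraph{Layers} Two kinds of layers suffice for all the mechanisms that we consider.

\begin{definition}
A layer maps vectors $h_1,h_2,\ldots$ to the vectors $F(a_1,h_1),F(a_2,h_2),\ldots$, where
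\begin{align*}
a_n&=\frac1n\sum_{i=1}^n\Phi(h_i,h_n)&&\text{(a global layer), or}\\
a_n&=\sum_{i=1}^nA(h_n)A(h_{n-1})\cdots A(h_{i+1})\,\Phi(h_i,h_n)&&\text{(a fading layer).}
\end{align*}
Here $F$ and $\Phi$ are smooth vector-valued maps, and $A$ is a smooth matrix-valued map whose Euclidean operator norm is less than $1$ at every point.
\end{definition}

\paragraph{Models} The input vector at position $n$ consists of the one-hot code of the $n$-th token, the numbers $\cos2\pi n\omega_j$ and $\sin2\pi n\omega_j$ for $1\le j\le m$, and the number $1/n$. The last of these is what a uniform attention head obtains from a start token.

\begin{definition}
A feature is a function $f\colon\Sigma^+\to\R$ obtained by applying a fixed finite stack of layers to the input vectors and reading one coordinate at the last position. A smooth model is a map $T$ from $\Sigma^+$ to probability distributions on $\Sigma$ such that $x\mapsto T(x)(\sigma)$ is a feature for every $\sigma\in\Sigma$.
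\end{definition}

By induction over layers, all hidden vectors of a stack lie in a compact set that does not depend on the input. On this set we have $\|A\|\le\lambda$ for some $\lambda\in[1/2,1)$. Since $F$ can copy its input, finitely many features can be computed by one stack, and a smooth function of features is a feature.

A softmax head with weight $w(h_i,h_n)>0$ and value $val(h_i)$ is a global layer with $\Phi=(w\cdot val,\,w)$, in which $F$ divides the two averages. The denominator stays in a compact subset of $(0,\infty)$, where division agrees with a smooth map. Rotary scores are smooth in the phases of the two positions, so they are included.

Linear biases~\cite{press} correspond to a fading layer with constant scalar $A$. The recurrences of Mamba~\cite{gu} and Gated DeltaNet~\cite{yang} are fading layers too. A fading layer with constant nilpotent $A$ computes $h_{n-1}$ at position $n$. Repeating it gives convolutions and sliding windows.

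\section{Continuity to all orders}\label{sec_cont}

For binary words $y$ and $v$, the \emph{subword count} $\binom yv$ is the number of occurrences of $v$ as a subsequence of $y$, not necessarily contiguous. It equals $1$ if $v$ is empty. For a given length $L$, let $V_D$ be the real span of the functions $y\mapsto\binom yv$ on $\{0,1\}^L$ with $|v|\le D$. Classifying pairs of occurrences by the union of their positions gives
\begin{equation}\label{eq_product}
\binom yv\binom y{v'}=\sum_{|v''|\le|v|+|v'|}c(v,v',v'')\binom y{v''},
\end{equation}
with coefficients that do not depend on $y$. In particular, $V_DV_{D'}\subseteq V_{D+D'}$.

\begin{definition}
Let $0<\delta\le1$, and let $t\ge1/\delta$ be an integer with $\|t\omega\|_\TT\le\delta$. Fix $w\in\Sigma^{t-1}$ and put $B(y)=y_1w\,y_2w\ldots y_Lw$. A $\delta$-template is a family of texts
\[x^y=u_0\,B(y)\,u_1\,B(y)\ldots B(y)\,u_J,\qquad y\in\{0,1\}^L,\]
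where $J\ge0$, the words $u_0,\ldots,u_{J-1}$ end with $w$, the word $u_J$ is nonempty, and the number $n_j$ of tokens before the $j$-th copy of $B(y)$ is at least $jt/\delta$.
\end{definition}

\begin{theorem}\label{thm_cont}
For every feature $f$ and all $D,L\ge1$ there is a constant $C$ such that, for every $\delta$ and every $\delta$-template, some $P\in V_D$ satisfies
\[|f(x^y)-P(y)|\le C\delta^{D+1}\qquad\text{for all }y\in\{0,1\}^L.\]
\end{theorem}

The constant does not depend on the length of the text. The next lemma says that a function in $V_D$ cannot determine the first letter of its argument, even at points where the function is comparable to its maximum.

\begin{lemma}\label{lem_tm}
For every $D\ge1$ there are a length $L$, a constant $c>0$, and binary words $\tau_0,\tau_1$ of length $2^D\le L$, beginning with $0$ and $1$ respectively, such that every $P\in V_D$ satisfies
\[P(\tau_0v)=P(\tau_1v)\ \text{ for all }v\in\{0,1\}^{L-2^D},\qquad\quad\max_v|P(\tau_0v)|\ge c\max_y|P(y)|.\]
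\end{lemma}

\section{Relative collapse}\label{sec_collapse}

We extend the notion of eventual learning from~\cite{pasten}, which is the case of a constant margin.

\begin{definition}
Let $u\in\Sigma^*$ be a prompt and $\gamma\colon\mathbb N\to(0,1]$. A model $T$ learns $\alpha$ with margin $\gamma$ after $u$ if, for all sufficiently large $n$ and all $\sigma\ne\alpha_{n+1}$,
\[T(u\alpha_{\le n})(\alpha_{n+1})\ge T(u\alpha_{\le n})(\sigma)+\gamma(n).\]
\end{definition}

\begin{theorem}\label{thm_collapse}
Let $f_1,\ldots,f_k$ be features, $u$ a prompt, $U$ a ball, and $\varepsilon>0$. There are $\alpha,\beta\in U$ and a set $\cN\subseteq\mathbb N$ of positive density such that $\alpha_{n+1}\ne\beta_{n+1}$ for all $n\in\cN$, and each $f_i$ satisfies one of the following:
\begin{enumerate}
\item[(a)] for some $C$ and all $n\in\cN$,
\[|f_i(u\alpha_{\le n})|\ge n^{-C}\qquad\text{and}\qquad\left|\frac{f_i(u\beta_{\le n})}{f_i(u\alpha_{\le n})}-1\right|\le\varepsilon;\]
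\item[(b)] both $f_i(u\alpha_{\le n})$ and $f_i(u\beta_{\le n})$ are negligible on $\cN$.
\end{enumerate}
Moreover, we can ensure (a) for $f_1$, unless $f_1(u\alpha'_{\le n})$ is negligible for every $\alpha'\in U$.
\end{theorem}

Taking $\varepsilon=1/2$ and the single feature $T(x)(1)-T(x)(0)$ gives the following.

\begin{corollary}\label{cor_main}
For every smooth model $T$, prompt $u$ and ball $U$, at least one of the following holds.
\begin{enumerate}
\item For some $\alpha\in U$, the distribution $T(u\alpha_{\le n})$ makes the wrong bit strictly more likely than $\alpha_{n+1}$, for all $n$ in a set of positive density.
\item For every $\alpha\in U$, the difference $T(u\alpha_{\le n})(1)-T(u\alpha_{\le n})(0)$ is negligible.
\end{enumerate}
In particular, every ball contains a periodic sequence that $T$ does not learn with margin $n^{-C}$ for any $C$.
\end{corollary}

Because Theorem~\ref{thm_collapse} treats several features at once, it also covers the discontinuous choices made in a chain of thought.

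\begin{corollary}\label{cor_cot}
Fix a smooth model $T$, words $u,u'\in\Sigma^*$ and a number $R\ge1$. On input $u\alpha_{\le n}u'$, let $T$ generate $R$ tokens greedily, and let the answer be a fixed function of these tokens. Every ball contains a sequence $\alpha$ such that, for each $C$, there are infinitely many $n$ at which the answer is not $\alpha_{n+1}$ or some greedy step has margin less than $n^{-C}$.
\end{corollary}

Theorem~\ref{thm_cont} alone does not give these results. Its error is fixed once the period is fixed, while the margin tends to zero. We bridge the gap with an asymptotic expansion whose constants are only polynomial in the period. For a feature $f$ and a prompt $u$, let $f^\alpha(n)$ be the value of $f$ on the first $n$ tokens of $u\alpha$.

\begin{proposition}\label{prop_exp}
Fix $f$ and $u$. There are constants $B_a$, $C_M$ and $C_{a,j}$, with $B_0=0$, such that the following holds. For every $\alpha$ with period $p\ge2$ there are unique smooth functions $f^\alpha_{a,b}\colon(\Z/p\Z)\times\TT^m\to\R$, indexed by integers $a\ge0$ and $0\le b\le B_a$, such that for all $M,j\ge0$ and $n\ge1$,
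\begin{equation}\label{eq_exp}
\Bigl|f^\alpha(n)-\sum_{a\le M}\sum_{b\le B_a}f^\alpha_{a,b}(n,n\omega)\frac{\log^bn}{n^a}\Bigr|\le\frac{p^{C_M}}{n^{M+1/2}},\qquad\quad\|f^\alpha_{a,b}\|_{C^j}\le p^{C_{a,j}}.
\end{equation}
\end{proposition}

Consequently, each coefficient can be recovered accurately from values at lengths polynomial in $p$. At such lengths, Theorem~\ref{thm_cont} is accurate to any required power of $p$. The coefficients are therefore close to functions in $V_D$, and Lemma~\ref{lem_tm} produces the two sequences.

\subsection{Tightness}

The following constructions use $\Sigma=\{0,1\}$ and the empty prompt.

\begin{proposition}\label{prop_tight}
\begin{enumerate}
\item A smooth model with two global layers learns all sequences in~\eqref{eq_witness} with margin $n^{-3}$.
\item For every negligible $\gamma$, a smooth model with one global layer learns all periodic sequences with margin $\gamma$.
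\item Suppose that $\Phi$ may also read an arbitrary positional encoding with values in $\{0,1\}$. Then for every $\gamma$ tending to $0$, one global layer learns all periodic sequences with margin $\gamma$.
\item Suppose that attention scores may be multiplied by $\log n$. Then one fading layer and one attention head predict every periodic sequence with probability tending to $1$.
\end{enumerate}
\end{proposition}

Part 2 and Corollary~\ref{cor_main} give the exact threshold stated in the introduction. Part 4 combines the scaling of~\cite{chiang} with the idea of attending by a hash of the recent context~\cite{jelassi}.

\section{Conclusion -- Doubts and Dilemmas Together}

With unrestricted compact encodings, an arbitrarily slow loss of confidence suffices to learn all periodic sequences, in line with the suggestion in~\cite{pasten}. With smooth layers and standard encodings, no polynomial loss of confidence suffices, and adding local attention or gated recurrences does not change this. A recurrence followed by attention that sharpens with the length does suffice.

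\paragraph{Limitations} Our theorem excludes all choices of weights, but it gives no explicit bound on the first period at which a given model fails. We assume exact arithmetic inside the network, so we do not cover constructions that exploit rounding. We also do not cover ReLU, top-$k$ routing, recurrences with gates of norm $1$, or unbounded chains of thought. The model in Proposition~\ref{prop_tight}(2) is smooth but not analytic. We do not know whether an analytic network can learn all periodic sequences with a negligible margin.

\begin{thebibliography}{99}\small
\bibitem{pasten} H.~Pasten, F.~Urrutia, H.~Jimenez, C.~B.~Calderon, C.~Rojas, A.~Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606.
\bibitem{hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL} 8, 2020.
\bibitem{chiang} D.~Chiang, P.~Cholak. Overcoming a theoretical limitation of self-attention. \emph{ACL}, 2022.
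\bibitem{barbero} F.~Barbero et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267.
\bibitem{blumer} K.~Blumer, D.-C.~Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian, A.~Tomkins. Asymptotic behavior of Transformers. arXiv:2610.19358.
\bibitem{jerad} S.~Jerad, A.~Svete, J.~Li, R.~Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909.
\bibitem{li} X.~Li, Z.~Sha, S.~Huang, X.~Yang, Z.~Zhou. Rotary Transformers recognize no new regular languages. arXiv:2612.47198.
\bibitem{guo} A.~Guo, T.~Huang, C.~Yang, Z.~Li. Copying under repetition: from prefix matching to position hashing. arXiv:2610.26722.
\bibitem{huang} X.~Huang et al. A formal framework for understanding length generalization in Transformers. \emph{ICLR}, 2025.
\bibitem{computable} Computable functions not realized by Transformers without CoT. arXiv:2612.19070.
\bibitem{lothaire} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.
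\bibitem{rigo} M.~Rigo, P.~Salimov. Another generalization of abelian equivalence: binomial complexity of infinite words. \emph{Theoret.\ Comput.\ Sci.} 601, 2015.
\bibitem{fliess} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bull.\ Soc.\ Math.\ France} 109, 1981.
\bibitem{fermanian} A.~Fermanian, P.~Marion, J.-P.~Vert, G.~Biau. Framing RNN as a kernel method: a neural ODE approach. \emph{NeurIPS}, 2021.
\bibitem{su} J.~Su et al. RoFormer: enhanced Transformer with rotary position embedding. \emph{Neurocomputing} 568, 2024.
\bibitem{press} O.~Press, N.~A.~Smith, M.~Lewis. Train short, test long: attention with linear biases enables input length extrapolation. \emph{ICLR}, 2022.
\bibitem{gu} A.~Gu, T.~Dao. Mamba: linear-time sequence modeling with selective state spaces. \emph{COLM}, 2024.
\bibitem{yang} S.~Yang, J.~Kautz, A.~Hatamizadeh. Gated delta networks: improving Mamba2 with delta rule. \emph{ICLR}, 2025.
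\bibitem{jelassi} S.~Jelassi, D.~Brandfonbrener, S.~Kakade, E.~Malach. Repeat after me: Transformers are better than state space models at copying. \emph{ICML}, 2024.
\bibitem{mahler} K.~Mahler. Zur Approximation der Exponentialfunktion und des Logarithmus, I and II. \emph{J.\ Reine Angew.\ Math.} 166, 1932.
\bibitem{wald} M.~Waldschmidt. Transcendence measures for exponentials and logarithms. \emph{J.\ Austral.\ Math.\ Soc.\ Ser.~A} 25, 1978.
\bibitem{fine} N.~J.~Fine, H.~S.~Wilf. Uniqueness theorems for periodic functions. \emph{Proc.\ Amer.\ Math.\ Soc.} 16, 1965.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app}

\subsection{Elementary operations}\label{app_ops}

Theorem~\ref{thm_cont} and Proposition~\ref{prop_exp} are both proved by induction over layers. We first break a layer into simpler operations. Write $\ee(s)=\exp(2\pi\mathrm is)$.

On the compact set that contains its arguments, $\Phi$ agrees with a smooth function that is periodic in every variable with a large period. Hence, on this set,
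\[\Phi(h,h')=\sum_{k,l}c_{k,l}\,\ee(k\cdot h)\,\ee(l\cdot h'),\]
where $k,l$ range over a lattice and $c_{k,l}$ decays faster than every power of $|k|+|l|$. The maps $F$ and $A$ have Fourier series of the same kind. Define
\[(\cM g)(n)=\frac1n\sum_{i\le n}g(i),\qquad(\cR g)(n)=A(h_n)(\cR g)(n-1)+g(n),\quad(\cR g)(0)=0.\]
Put $g_{k,l}(i)=c_{k,l}\ee(k\cdot h_i)$. In a global layer, $a_n=\sum_{k,l}\ee(l\cdot h_n)(\cM g_{k,l})(n)$. In a fading layer, the same formula holds with $\cR$ in place of $\cM$.

To prove a quantitative property of all features, we will verify it for the input coordinates and show that it is preserved, with polynomial loss in the bounds, by
\begin{itemize}
\item linear combinations and products;
\item the map $g\mapsto\ee(g)$, for real $g$;
\item the operator $\cM$, and the operator $\cR$ when the entries of $A(h_n)$ have the property.
\end{itemize}
The bounds for the terms of the Fourier series then grow polynomially in the frequencies. Both properties below assert an approximation with bounded coefficients and a bounded error, so they pass to the sums of these series by summing coefficients and errors.

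\subsection{Proof of Theorem \ref{thm_cont}}

Implied constants depend only on the stack computing $f$ and on $D,L$. Since $f$ is bounded, we may assume that $\delta$ is smaller than a suitable constant. We call the $j$-th copy of $B(y)$ the $j$-th \emph{slot}. It consists of $L$ \emph{blocks} of length $t$.

\paragraph{The induction hypothesis.} Let $0<\rho\le1/2$. A \emph{$\rho$-description} of a pair $(y,n)$ consists of a label $\ell$ and a prefix $y'$ of $y$, in one of the following forms.
\begin{enumerate}
\item[(i)] If $n$ lies outside all slots: $\ell=n$ and $y'=y$.
\item[(ii)] If $n=n_j+it+s$ with $0\le i<L$ and $1\le s\le t$: $\ell=(j,s,y_{i+1})$ and $y'=y_{\le i}$.
\item[(iii)] If $n=n_j+it+s$ with $0\le i\le L$ and $-\rho t<s\le0$: $\ell=(j,s)$ and $y'=y_{\le i}$.
\end{enumerate}
Every pair has a description of type (i) or (ii). Some pairs have a second one, of type (iii), which we need for fading layers.

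A \emph{graded polynomial with bound $S$} is an expression
\[P(y,y')=\sum_{|v|+|v'|\le D}c_{v,v'}\,\delta^{|v|+|v'|}\binom yv\binom{y'}{v'},\qquad|c_{v,v'}|\le S.\]
A complex function $g(y,n)$ is \emph{$\rho$-regular with bound $S$} if each label $\ell$ has a graded polynomial $P_\ell$ with bound $S$ such that
\[|g(y,n)-P_\ell(y,y')|\le S\delta^{D+1}\]
for every $\rho$-description $(\ell,y')$ of every pair $(y,n)$. We show that all hidden coordinates on the texts $x^y$ are $\rho$-regular with bound $O(1)$, where $\rho$ starts at $1/2$ and is halved at each layer. This proves the theorem: the last position has type (i), and $y\mapsto P_\ell(y,y)$ belongs to $V_D$ by~\eqref{eq_product}, after taking real parts.

\paragraph{Products and exponentials.} Linear combinations preserve regularity. So do products, by~\eqref{eq_product}: all subword counts are at most $2^L$, so terms containing a power of $\delta$ greater than $D$ go into the error.

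Let $g$ be real and regular with bound $S$. We may take $P_\ell$ real. If $c_\ell$ is its constant term, then $g-c_\ell=O(S\delta)$, and
\[\ee(g)=\ee(c_\ell)\sum_{i\le D}\frac{(2\pi\mathrm i(g-c_\ell))^i}{i!}+O\bigl((S\delta)^{D+1}\bigr).\]
Thus $\ee(g)$ is regular with a bound polynomial in $S$.

\paragraph{Inputs.} The label determines the token. For type (iii), this is because every block ends with $w$ and every slot is preceded by $w$.

Put $n_*=n$ for type (i), and $n_*=n_j+s$ for the other two types. This number depends only on the label. For types (ii) and (iii) we have $n=n_*+|y'|t$ and $t/n_*\le2\delta$. Write $t\omega\equiv\eta\pmod{\Z^m}$ with $\|\eta\|_\infty\le\delta$. Then
\[n\omega\equiv n_*\omega+|y'|\eta,\qquad\frac{n_*}n=\frac1{1+|y'|t/n_*},\qquad|y'|=\binom{y'}0+\binom{y'}1,\]
where $0$ and $1$ in the last formula are one-letter words. By Taylor's formula, the phase coordinates, $n_*/n$ and $1/n$ are graded polynomials with bound $O(1)$, up to $O(\delta^{D+1})$. For type (i), they depend only on the label.

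\paragraph{Averages.} Let $g$ be $\rho$-regular with bound $S$. For $\sigma\in\{0,1\}$, classifying occurrences by their last position gives
\[\sum_{0\le i<i_0,\ y_{i+1}=\sigma}\binom{y_{\le i}}{v'}=\binom{y_{\le i_0}}{v'\sigma}.\]
A label of type (ii) does not contain the block index $i$. We can therefore apply this identity to each term, and find that the sum of $g$ over the first $i_0$ blocks of slot $j$ equals
\begin{equation}\label{eq_blocks}
\frac t\delta\Bigl(P'_j(y,y_{\le i_0})+O(S\delta^{D+1})\Bigr).
\end{equation}
Here $P'_j$ is a graded polynomial with bound $O(S)$ that does not depend on $i_0$. The factor $t$ accounts for the offsets $s$, and the factor $1/\delta$ accounts for the extra letter $\sigma$.

Let $(\ell,y')$ be a description of $(y,n)$ of type (ii) or (iii). Split $\sum_{i\le n}g(y,i)$ into four parts:
\begin{itemize}
\item the positions up to $n_j$ that lie outside the slots;
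\item the $j-1$ earlier slots;
\item the first $|y'|$ blocks of slot $j$;
\item at most $t$ further terms, which are added for type (ii) and subtracted for type (iii).
\end{itemize}
The terms of the last part have descriptions with the same prefix $y'$, and their labels are determined by $\ell$. Use these descriptions for the last part, descriptions of type (i) for the first part, and~\eqref{eq_blocks} for the other two. Since $n_j+jt/\delta+t=O(n_*)$, the whole sum is
\[n_*\bigl(P''_\ell(y,y')+O(S\delta^{D+1})\bigr),\]
where $P''_\ell$ is graded with bound $O(S)$.

The same holds for type (i). In that case there are only outside positions and some number $j$ of complete slots, and $jt/\delta\le n$. Dividing by $n$ and using the expansion of $n_*/n$, we conclude that $\cM g$ is $\rho$-regular with bound $O(S)$.

\paragraph{Recurrences.} Write $A_n=A(h_n)$, and suppose that its entries are $\rho$-regular with bound $O(1)$. Let $g$ be $\rho$-regular with bound $S$. In the sum
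\[(\cR g)(n)=\sum_{0\le l<n}A_nA_{n-1}\cdots A_{n-l+1}\,g(n-l),\]
the terms with $l\ge\rho t/2$ contribute $O(S\lambda^{\rho t/2})=O(S\delta^{D+1})$, because $t\ge1/\delta$.

Fix a $(\rho/2)$-description $(\ell,y')$ of $(y,n)$. For each remaining $l$, the pair $(y,n-l)$ has a $\rho$-description with the same prefix $y'$ and with a label determined by $\ell$ and $l$. For types (ii) and (iii), replace $s$ by $s-l$, passing to type (iii) if $s-l\le0$. For type (i), the position $n-l$ either lies outside the slots or has a description of type (iii) with $i=L$.

Using these descriptions, write each matrix factor as the constant term of its graded polynomial plus a correction. The correction has norm $O(\delta)$, and it is a graded polynomial with bound $O(1)$ up to $O(\delta^{D+1})$. The constant term has norm at most $\lambda+O(\delta)$. For small $\delta$, these two norm bounds add up to at most $\lambda'=(1+\lambda)/2$.

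Expand the product of the $l$ factors. At most $(l+1)^D$ terms contain $D$ or fewer corrections. Each of them is graded with bound $O(\lambda'^l)$, up to $O(\lambda'^l\delta^{D+1})$. The other terms have total norm $O(l^{D+1}\lambda'^l\delta^{D+1})$. These bounds are summable in $l$. Hence $\cR g$ is $(\rho/2)$-regular with bound $O(S)$, which completes the induction. \qed

\subsection{Proof of Lemma \ref{lem_tm}}

Consider real polynomials in noncommuting variables $X_0,X_1$, modulo all monomials of degree greater than $D$. The Magnus map
\[\mu(y)=\prod_i(1+X_{y_i})=\sum_{|v|\le D}\binom yvX_{v_1}\cdots X_{v_{|v|}}\]
is multiplicative, and its values are invertible. The elements of $V_D$ are exactly the linear functionals of $\mu(y)$.

Start with $(\tau_0,\tau_1)=(0,1)$, and replace $(\tau_0,\tau_1)$ by $(\tau_0\tau_1,\tau_1\tau_0)$ a total of $D$ times. The difference $\mu(\tau_0\tau_1)-\mu(\tau_1\tau_0)$ is the commutator of $\mu(\tau_0)-\mu(\tau_1)$ with $\mu(\tau_1)-1$. So each step raises the lowest degree in the difference by at least one. At the end, $\mu(\tau_0)=\mu(\tau_1)$, which proves the first assertion for any $L$.

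Let $W_i$ be the span of all $\mu(y)$ with $|y|=i2^D$. Then $\mu(\tau_0)W_i\subseteq W_{i+1}$. The dimensions of the $W_i$ are thus nondecreasing and bounded, so $\mu(\tau_0)W_i=W_{i+1}$ for some $i$. Take $L=(i+1)2^D$. A function $P\in V_D$ that vanishes at all words $\tau_0v$ then vanishes identically. Hence $\max_v|P(\tau_0v)|$ is a norm on the finite-dimensional space $V_D$, and the second assertion follows from the equivalence of norms. \qed

\subsection{Proof of Proposition \ref{prop_exp}}

Let $G_p=(\Z/p\Z)\times\TT^m$ and $\xi_n=(n,n\omega)\in G_p$. By~\eqref{eq_dio} and Weyl's criterion, the sequence $\xi_n$ is equidistributed in $G_p$.

This gives uniqueness for each $M$. If two expansions differed, take the dominant term of their difference whose coefficient is not identically zero. Along the $n$ for which $\xi_n$ is near a point where this coefficient is nonzero, the difference is not $O(n^{-M-1/2})$, a contradiction. In particular, coefficients constructed for different $M$ agree, and they do not change when $p$ is replaced by a multiple.

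For existence, consider families of complex sequences in which each member has an associated period $p\ge2$ and a \emph{size} $s\ge p$. Call a family \emph{tame} if its members have expansions~\eqref{eq_exp} with $s$ in place of $p$ in the two bounds. We require $B_0=0$, and all constants must depend only on the family. Below, $C$ may depend on the family and on the orders considered, but not on the member. Constant factors are absorbed into $s^C$.

We show that each hidden coordinate, as $\alpha$ varies, is tame with size $p$. The terms of the Fourier series in Appendix~\ref{app_ops} are given size $p+|k|+|l|$, so their sums are again tame with size $p$.

\paragraph{Inputs, products and exponentials.} A token indicator is a function of $n\bmod p$ for $n>|u|$, and the first $|u|$ positions are absorbed into the error. The other input coordinates are already of the required form. Linear combinations and products are handled by adding and multiplying expansions.

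If $g$ is real, we may take its coefficients real. Then $g(n)=g_{0,0}(\xi_n)+g'(n)$, where $g'$ is tame and $|g'(n)|\le s^Cn^{-1/2}$. Replacing $\ee(g'(n))$ by its Taylor polynomial of degree $2M$ makes an error of at most $s^Cn^{-M-1/2}$. Hence $\ee(g)$ is tame.

\paragraph{Averages.} We first note that every smooth $\varphi$ on $G_p$ with mean zero can be written as
\begin{equation}\label{eq_cob}
\varphi(\xi)=\psi(\xi)-\psi(\xi-\xi_1),\qquad\|\psi\|_{C^j}\le p^C\|\varphi\|_{C^{j+\lceil\kappa\rceil+m+1}}.
\end{equation}
Indeed, divide the Fourier coefficient of $\varphi$ at the character $(r,z)\mapsto\ee(lr/p+k\cdot z)$ by $1-\ee(-l/p-k\cdot\omega)$. For $k=0$ and $l\not\equiv0\pmod p$, this divisor has modulus at least $4/p$. For $k\ne0$, its modulus is at least
\[4\|l/p+k\cdot\omega\|_\TT\ge\frac4p\|pk\cdot\omega\|_\TT\ge4c\,p^{-1-\kappa}|k|^{-\kappa}.\]
Summing the resulting Fourier series gives~\eqref{eq_cob}.

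Fix $M\ge1$; the case $M=0$ then follows. We must expand $\sum_{i\le n}g(i)$ with error at most $s^Cn^{-M+1/2}$. A remainder bounded by $s^Ci^{-M-1/2}$ sums to a constant of size at most $s^C$, up to such an error. It remains to treat the terms $\varphi(\xi_i)\nu(i)$, where $\nu(i)=i^{-a}\log^bi$ and the derivatives of $\varphi$ are bounded by powers of $s$. We use downward induction on $a$. For $a>M$, the term is a remainder.

For $a\le M$, split $\varphi$ into its mean and a function of mean zero. For the mean, the Euler--Maclaurin formula expands $\sum_{i\le n}\nu(i)$ into a constant and terms $n^{1-a'}\log^{b'}n$ with $a'\ge a$ and $b'\le b+1$. If $\varphi$ has mean zero, then~\eqref{eq_cob} and summation by parts give
\[\sum_{i\le n}\varphi(\xi_i)\nu(i)=\psi(\xi_n)\nu(n+1)-\psi(\xi_0)\nu(1)+\sum_{i\le n}\psi(\xi_i)\bigl(\nu(i)-\nu(i+1)\bigr).\]
Taylor's formula expands $\nu(n+1)$ in terms $n^{-a'}\log^{b'}n$. The expansion of $\nu(i)-\nu(i+1)$ involves only $a'>a$, so the induction hypothesis applies to the last sum.

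All coefficients obtained in these finitely many steps, and their derivatives, are bounded by powers of $s$. After division by $n$, the only term with $a=0$ is the mean of $g_{0,0}$. Thus $\cM g$ is tame.

\paragraph{Recurrences.} Suppose that $g$ and the entries of $A(h_n)$ are tame. By equidistribution, the leading coefficient $A_{0,0}$ has norm at most $\lambda$ on all of $G_p$. The equation
\begin{equation}\label{eq_neumann}
\psi(\xi)-A_{0,0}(\xi)\psi(\xi-\xi_1)=\varphi(\xi)
\end{equation}
is therefore solved by
\[\psi(\xi)=\sum_{l\ge0}A_{0,0}(\xi)A_{0,0}(\xi-\xi_1)\cdots A_{0,0}(\xi-\xi_{l-1})\,\varphi(\xi-\xi_l).\]
By the product rule, the $l$-th term has $C^j$-norm at most $s^C(l+1)^j\lambda^{l-j}\|\varphi\|_{C^j}$. So $\|\psi\|_{C^j}\le s^C\|\varphi\|_{C^j}$.

Substitute a formal series $\sum\psi_{a,b}(\xi_n)n^{-a}\log^bn$ into the recurrence for $\cR g$, and re-expand $(n-1)^{-a}\log^b(n-1)$ in terms of $n$. Comparing coefficients gives an equation~\eqref{eq_neumann} for each $\psi_{a,b}$. Its right-hand side involves only the coefficients of $A(h_n)$ and $g$, and the $\psi_{a',b'}$ with $a'<a$. We solve these equations in increasing order of $a$. For each $a$, a bounded number of values of $b$ occur, and only $b=0$ occurs for $a=0$.

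The series truncated at $a=M$ satisfies the recurrence for $n\ge2$, up to an error $s^Cn^{-M-1/2}$. Its difference $d(n)$ from $(\cR g)(n)$ thus satisfies
\[\|d(1)\|\le s^C,\qquad\|d(n)\|\le\lambda\|d(n-1)\|+s^Cn^{-M-1/2}.\]
This gives $\|d(n)\|=O(s^Cn^{-M-1/2})$, so $\cR g$ is tame. \qed

\subsection{Proof of Theorem \ref{thm_collapse}}

We first show that small values force small coefficients.

\begin{lemma}\label{lem_small}
Fix a feature $f$, a prompt $u$, and integers $a\ge0$ and $N\ge1$. There is an integer $K\ge1$ such that the following holds for every $p\ge2$ and every residue $r$ modulo $p$. Let $g=\sum_\alpha\Lambda_\alpha f^\alpha$, where $\alpha$ ranges over sequences with period $p$ and $\sum|\Lambda_\alpha|\le1$. If $|g(n)|\le p^{-K}$ for all $n\equiv r\pmod p$, then
\[g_{a,b}(r,z):=\sum_\alpha\Lambda_\alpha f^\alpha_{a,b}(r,z)=O(p^{-N})\qquad\text{for all }b\le B_a,\ z\in\TT^m.\]
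The implied constant depends only on $f,u,a,N$.
\end{lemma}

\begin{proof}
We use induction on $a$, for all $N$ at once. The sequence $g$ satisfies~\eqref{eq_exp} with the same constants as $f$. Choose an integer $C\ge1$ that bounds both the exponent $C_M$ for $M=a$ and the exponent $C_{a,1}$. Put $E=C+N+1$.

Let $\varphi\ge0$ be a rescaled smooth bump on $\TT^m$ with integral $1$, supported within distance $p^{-E}$ of $z$. Its derivatives are bounded by powers of $p$. Summing geometric series and using~\eqref{eq_dio}, we get, for all $z'\in\TT^m$ and $J\ge1$,
\[\Bigl|\frac1J\sum_{0\le i<J}\varphi(z'+ip\omega)-1\Bigr|\le\sum_{k\ne0}\frac{|\widehat\varphi(k)|}{2J\|pk\cdot\omega\|_\TT}\le\frac{p^{E'}}J,\]
where $E'$ depends only on $E$ and $\omega$. The average is positive when $J>p^{E'}$. Put $X=p^{\max(E'+3,\,2E)}$. For each $l=0,\ldots,B_a$, we can then choose
\[n_l\in[4^lX,\ 2\cdot4^lX]\qquad\text{with}\qquad n_l\equiv r\pmod p,\qquad\|n_l\omega-z\|_\TT\le p^{-E}.\]

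Since $X$ is a fixed power of $p$, the induction hypothesis lets us choose $K$ so that $p^{-K}$ and all $g_{a',b}(r,\cdot)$ with $a'<a$ are $O(X^{-a}p^{-N-1})$. Multiply~\eqref{eq_exp}, with $M=a$ and $n=n_l$, by $n_l^a$. The remainder becomes at most $p^CX^{-1/2}\le p^{-N-1}$. Replacing $n_l\omega$ by $z$ changes each $g_{a,b}$ by $O(p^{C-E})=O(p^{-N-1})$. With $B=\max_{a'\le a}B_{a'}$, we obtain
\[\sum_{b\le B_a}g_{a,b}(r,z)\log^bn_l=O(p^{-N-1}\log^Bp),\qquad l=0,\ldots,B_a.\]
The nodes $\log n_l$ are $O(\log p)$ and are at least $\log2$ apart. Lagrange interpolation now gives $g_{a,b}(r,z)=O(p^{-N-1}\log^{2B}p)=O(p^{-N})$.
\end{proof}

\paragraph{Step 1: a sequence with the least cancellation.} Order the pairs $(a,b)$ by dominance of $n^{-a}\log^bn$. That is, smaller $a$ comes first, and for equal $a$, larger $b$ comes first. For $\alpha\in U$, $r\in\Z$ and $z\in\TT^m$, the \emph{order of $f_i$ at $(\alpha,r,z)$} is the first pair $(a,b)$ with $(f_i)^\alpha_{a,b}(r,z)\ne0$. It is $\infty$ if there is no such pair.

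Since $b\le B_a$, the possible orders of each $f_i$ form a well-ordered set. Choose a triple $(\alpha^*,r,z)$ whose vector of orders $(o_1,\ldots,o_k)$ is lexicographically least. Then:
\begin{equation}\label{eq_min}
\text{if every $f_i$ has order at most $o_i$ at some triple, then every $f_i$ has order exactly $o_i$ there.}
\end{equation}
Let $I=\{i:o_i\ne\infty\}$. If $1\notin I$, then all coefficients of $f_1$ vanish for all sequences in $U$, so $f_1$ is negligible on each of them. It is therefore enough to obtain (a) for $i\in I$ and (b) for $i\notin I$.

\paragraph{Step 2: constants.} By Proposition~\ref{prop_exp}, there is an integer $C\ge1$ such that, for $i\in I$, the coefficient of $f_i$ with index $o_i$ is bounded by $p^C$ for all sequences with period $p\ge2$. Put $N=kC+1$. Let $K\ge1$ be large enough for Lemma~\ref{lem_small} to apply to all these coefficients with this $N$. Put $D=(2m+2)K$. Finally, take $L,\tau_0,\tau_1$ from Lemma~\ref{lem_tm}, applied with degree $kD$.

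These choices are now fixed. An integer parameter $H$ will tend to infinity, and implied constants will not depend on it.

\paragraph{Step 3: a family of perturbations.} Let $q\ge2$ be a period of $\alpha^*$. By Dirichlet's approximation theorem, there is $1\le t'\le H^{2m}$ with $\|t'q\omega\|_\TT\le H^{-2}$. Put
\[\delta=1/H,\qquad t=qHt',\qquad p=2Ht.\]
Then $t\ge1/\delta$, $\|t\omega\|_\TT\le\delta$, and $H\le p\le2qH^{2m+2}$. Choose $n_1\equiv r\pmod q$ with $Ht\le n_1<Ht+q$, and let $n_j=n_1+(j-1)p$. Note that $n_1<p$ and $n_j\ge jt/\delta$.

For $y\in\{0,1\}^L$, overwrite position $n_j+(i-1)t+1$ of $u\alpha^*$ with $y_i$, for all $j\ge1$ and $1\le i\le L$. For large $H$, the positions with $j=1$ lie in the interval $(|u|+t,\,p-t]$. The result therefore has the form $u\alpha^y$, where $\alpha^y$ has period $p$. Since $d_H(\alpha^y,\alpha^*)\le L/p$, we have $\alpha^y\in U$ for large $H$.

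Both $t$ and $p$ are multiples of $q$. So all overwritten positions originally held the same bit, and $\alpha^{y^*}=\alpha^*$ for a constant word $y^*$. For the same reason, each of these positions is preceded and followed by one and the same word $w$ of length $t-1$. Thus, for every $n\equiv n_1\pmod p$, the prefixes of length $n$ of the texts $u\alpha^y$ form a $\delta$-template. The token that follows such a prefix is $y_1$.

\paragraph{Step 4: the coefficients are close to $V_D$.} For $i\in I$, define
\[Q_i(y)=(f_i)^{\alpha^y}_{o_i}(n_1,z).\]
Then $|Q_i(y)|\le p^C$. By uniqueness of the expansion, $Q_i(y^*)$ is a nonzero number that does not depend on $H$.

Let $(\Lambda_y)$ be any real vector orthogonal to $V_D$ with $\sum_y|\Lambda_y|\le1$. By Theorem~\ref{thm_cont}, for all $n\equiv n_1\pmod p$,
\[\Bigl|\sum_y\Lambda_yf_i^{\alpha^y}(n)\Bigr|=O(H^{-D-1}).\]
As $p^K\le(2q)^KH^D$, this is at most $p^{-K}$ for large $H$. Lemma~\ref{lem_small} gives $\sum_y\Lambda_yQ_i(y)=O(p^{-N})$. By duality, the maximum of this sum over all such $\Lambda$ is the $\ell_\infty$-distance from $Q_i$ to $V_D$. Hence there is $P_i\in V_D$ with
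\begin{equation}\label{eq_close}
\max_y|Q_i(y)-P_i(y)|=O(p^{-kC-1}).
\end{equation}

\paragraph{Step 5: the two sequences.} The product $P=\prod_{i\in I}P_i$ belongs to $V_{kD}$, and $|P(y^*)|=\Omega(1)$. By Lemma~\ref{lem_tm}, some word $v$ satisfies $|P(\tau_0v)|=\Omega(1)$. Each factor is $O(p^C)$, so
\[|P_i(\tau_0v)|=\Omega(p^{-kC})\qquad\text{for every }i\in I.\]
The same lemma gives $P_i(\tau_1v)=P_i(\tau_0v)$. By~\eqref{eq_close}, the numbers $Q_i(\tau_0v)$ and $Q_i(\tau_1v)$ are nonzero for large $H$, and their ratio is $1+O(1/p)$. Fix $H$ so large that all preceding statements hold and these ratios are within $\varepsilon/3$ of $1$. Put $\alpha=\alpha^{\tau_0v}$ and $\beta=\alpha^{\tau_1v}$.

By continuity, there is an open cube $Z\subseteq\TT^m$ around $z$ with the following property. For $i\in I$, the functions $(f_i)^\alpha_{o_i}(n_1,\cdot)$ and $(f_i)^\beta_{o_i}(n_1,\cdot)$ are bounded away from zero on $Z$, and their ratio is within $\varepsilon/2$ of $1$. By~\eqref{eq_min}, the vector of orders is exactly $(o_1,\ldots,o_k)$ at both $(\alpha,n_1,z')$ and $(\beta,n_1,z')$, for every $z'\in Z$.

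The set of $n\equiv n_1\pmod p$ with $n\omega\in Z$ has positive density, by equidistribution. For these $n$, the next token is $0$ in $u\alpha$ and $1$ in $u\beta$. If $i\in I$ and $o_i=(a,b)$, then along this set
\[f_i^\alpha(n)=\bigl((f_i)^\alpha_{a,b}(n_1,n\omega)+o(1)\bigr)\,n^{-a}\log^bn,\]
and likewise for $\beta$. This gives (a) for large $n$. If $i\notin I$, all coefficients of $f_i$ vanish on $\{n_1\}\times Z$ for both sequences, which gives (b). To obtain $\cN$, shift this set by $-|u|$ and discard finitely many elements. \qed

\subsection{Proof of Corollary \ref{cor_cot}}

If $f$ is a feature and $\sigma$ is a token, then $x\mapsto f(x\sigma)$ is a feature. To see this, let $\tilde h_n$ be the hidden vector that position $n+1$ would have if its token were $\sigma$. At the input level, $\tilde h_n$ is a smooth function of the input vector at position $n$. In a global layer and a fading layer, respectively, the vector $a_{n+1}$ would be
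\[\frac1{n+1}\Bigl(\sum_{i\le n}\Phi(h_i,\tilde h_n)+\Phi(\tilde h_n,\tilde h_n)\Bigr),\qquad
A(\tilde h_n)\sum_{i\le n}A(h_n)\cdots A(h_{i+1})\Phi(h_i,\tilde h_n)+\Phi(\tilde h_n,\tilde h_n).\]
Each is computed by a layer of the same kind acting on the vectors $(h_n,\tilde h_n,1/n)$.

Apply Theorem~\ref{thm_collapse} with $\varepsilon=1/2$ to the finitely many features
\[x\mapsto T(xu'v)(\sigma)-T(xu'v)(\sigma'),\qquad v\in\Sigma^*,\ |v|<R,\quad\sigma,\sigma'\in\Sigma.\]
Suppose that, for some $C$ and all large $n$, both $\alpha$ and $\beta$ are answered correctly with all margins at least $n^{-C}$. For large $n\in\cN$, every feature satisfying (b) is less than $n^{-C}$ in absolute value. So every comparison won by a greedy token on $\alpha$ satisfies (a), and has the same sign on $\beta$. By induction over the $R$ steps, the two runs generate the same tokens. They give the same answer, although $\alpha_{n+1}\ne\beta_{n+1}$, a contradiction. \qed

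\subsection{Proof of Proposition \ref{prop_tight}}

\emph{Part 1.} Let $S_n=\sum_{i\le n}\alpha_i$ and $U_n=\sum_{i\le n}\alpha_iS_i/i$. Two global layers compute $S_n/n$ and $U_n/n$. Put
\[d_n=(n+\tfrac32)U_n-S_n(S_n+1)-1,\]
and define $T$ by $T(\alpha_{\le n})(1)-T(\alpha_{\le n})(0)=\tanh(d_n/n^2)$. This is a smooth function of $S_n/n$, $U_n/n$ and $1/n$.

On $0^\infty$ we have $d_n=-1$. On $(0^{k-1}1)^\infty$ we have $U_n=S_n/k$ and $n=kS_n+r$ with $0\le r<k$. Hence $d_n=(S_n/k)(r+\frac32-k)-1$. For large $n$, this is at least $1$ if $r=k-1$, and at most $-1$ otherwise. In all cases the prediction is eventually correct, with margin at least $\tanh(n^{-2})\ge n^{-3}$.

\medskip\noindent\emph{Part 2.} The function equal to $3^{-1/h}$ for $h>0$ and to $0$ otherwise is smooth. So a global layer can compute $a_n=\frac1n\sum_{i\le n}\alpha_i3^{-i}$.

For $n\ge3$, let $s=\lfloor\log_3n\rfloor$. The word $\alpha_{\le s}$ confines $na_n$ to an interval, and the intervals of different words are at least $3^{-s}/2\ge1/(2n)$ apart. For each word, extend it with its least period and read position $n+1$. Choose a smooth $G_n\colon\R\to[-1,1]$ that equals $1$ or $-1$ on the interval of the word, according as this bit is $1$ or $0$, and whose $j$-th derivative is $O(n^j)$ for each $j$. Let $\chi\colon\R\to[0,1]$ be smooth, supported in $(-1/4,1/4)$, with $\chi(0)=1$. Put
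\[G(a,h)=\sum_{n\ge3}\gamma(n)\,\chi\bigl(n^2(h-1/n)\bigr)\,G_n(na).\]
The terms have disjoint supports, and their derivatives of order $j$ are $O(\gamma(n)n^{2j})$. Since $\gamma$ is negligible, $G$ is smooth. Let the probability of $1$ be $(1+G(a_n,1/n))/2$.

By the theorem of Fine and Wilf~\cite{fine}, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. So, if $\alpha$ has least period $p$ and $s\ge2p$, the least period of $\alpha_{\le s}$ is $p$. The prediction is then correct with margin $\gamma(n)$.

\medskip\noindent\emph{Part 3.} Choose factorials $q_n\to\infty$ with $q_n\le\min(n,1/(2\gamma(n)))$ for large $n$. Let the encoding $e(i,n)$ be $1$ if $q_n$ divides $n+1-i$, and $0$ otherwise. Define the difference between the probabilities of $1$ and $0$ to be $\frac1n\sum_{i\le n}e(i,n)(2\alpha_i-1)$. Once the period divides $q_n$, this equals $(2\alpha_{n+1}-1)\lfloor n/q_n\rfloor/n$. Its absolute value is at least $1/(2q_n)\ge\gamma(n)$.

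\medskip\noindent\emph{Part 4.} A fading layer computes $s_n=(s_{n-1}+\alpha_n)/3$, with $s_0=0$. Position $i$ then also knows $s_{i-1}=3s_i-\alpha_i$. Let the probability of $1$ be the average of the values $\alpha_i$, $i\le n$, with weights $n^{-(s_{i-1}-s_n)^2}$. This is softmax attention with the dot-product score $2s_{i-1}s_n-s_{i-1}^2$, multiplied by $\log n$.

If $\alpha$ has least period $p$, then $s_n$ is within $O(3^{-n})$ of a number that depends only on $n\bmod p$. These $p$ numbers have distinct ternary expansions with digits $0$ and $1$, so they are distinct. The positions $i\ge\sqrt n$ with $i\equiv n+1\pmod p$ carry the value $\alpha_{n+1}$ and have total weight $(1-o(1))n/p$. The other positions have total weight at most $\sqrt n+n^{1-c}$ for some $c>0$ and all large $n$. Hence the probability of $\alpha_{n+1}$ tends to $1$. \qed

\subsection{Proof of Lemma \ref{lem_alg}}

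We use the following theorem of Mahler~\cite{mahler}; see~\cite{wald} for an explicit version. For every degree bound there is $C$ such that $|\pi-\zeta|\ge H^{-C}$ for all $H\ge2$ and all algebraic $\zeta$ that satisfy this degree bound and have height at most $H$. Here the height is the largest absolute value of a coefficient of the minimal polynomial over $\Z$.

Let $\phi=(\phi_1,\ldots,\phi_m)$ be a $\Z$-basis of the additive group generated by $1,\theta_1,\ldots,\theta_d$, and put $\omega=\phi/2\pi$. It remains to check~\eqref{eq_dio}. For $k\ne0$, the number $k\cdot\phi$ is nonzero and algebraic, of bounded degree and of height polynomial in $|k|$. Let $l=O(|k|)$ be the integer nearest to $k\cdot\omega$.

If $l=0$, we use the fact that a nonzero algebraic number of height $H$ has modulus at least $1/(H+1)$. If $l\ne0$, then
\[|k\cdot\omega-l|=\frac{|l|}\pi\left|\frac{k\cdot\phi}{2l}-\pi\right|,\]
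and Mahler's theorem applies. In both cases $\|k\cdot\omega\|_\TT$ is at least an inverse polynomial in $|k|$. \qed

\end{document}
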